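\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\FT}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A sharp regularity threshold for the spectral estimators of a discretely observed compound Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound Poisson process with intensity $\lambda$, whose jump law has a lattice part and an absolutely continuous part, is observed at $n$ times spaced $\Delta$ apart. Coca's spectral estimators of the L\'evy and jump distributions are known to satisfy efficient functional central limit theorems under a logarithmic modulus of continuity of order $\alpha>4$ and a logarithmic moment of order $\beta>2$. We show that the true threshold is $\alpha=1/2$. For $\alpha>1/2$ the theorems hold with no moment condition. For $\alpha\le1/2$ and $\lambda\Delta>\log 2$ we give a compactly supported jump law for which they fail under every admissible tuning, even one chosen from the data. The obstruction is the winding of the empirical characteristic function around the origin. For absolutely continuous jumps with a logarithmic moment and $\lambda\Delta>\log2$, it begins at frequency $e^{\kappa n+o(n)}$ with $\kappa$ explicit, and a cut-off at the origin below $e^{-cn}$, $c>\kappa$, makes the estimators inconsistent. The lower bounds concern these estimators and are not minimax bounds.
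\end{abstract}

\section{Introduction}

Let $(X_t)_{t\ge0}$ be a real-valued compound Poisson process with drift $\gamma$, intensity $\lambda>0$ and jump distribution function $F$, and put $N:=\lambda F$. Suppose we see only $X_\Delta,\dots,X_{n\Delta}$, with $\Delta>0$ fixed. Each increment then hides an unknown number of jumps, and recovering $F$ or $N$ is the nonlinear inverse problem called decompounding.

The standard tool is the spectral approach of Belomestny and Rei\ss\ \cite{BR}: take the distinguished logarithm of the empirical characteristic function $\varphi_n$ of the increments, and invert the Fourier transform over a window $|u|\le1/h_n$. Answering a question of Nickl and Rei\ss\ \cite{NiR}, Coca \cite{C} obtained in this way estimators for which
\begin{equation}\label{donsker}
\sqrt n\,(\widehat N_n-N)\to^{\mathcal L}\mathbb B^N\quad\text{and}\quad\sqrt n\,(\widehat F_n-F)\to^{\mathcal L}\mathbb G^F\qquad\text{in }\ell^\infty(\R),
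\end{equation}
with efficient Gaussian limits. The jump law may have atoms on a known lattice. Its absolutely continuous part must give mass $O(\log^{-\alpha}(1/x))$ to intervals of length $x$ for some $\alpha>4$, and a logarithmic moment of order $\beta>2$ is required. The estimators reach the origin by discarding a window $(-\varepsilon_n,\varepsilon_n)$ that shrinks exponentially in a power of $n$.

Since the characteristic function $\varphi$ of the increments is bounded away from zero, the variance of the linearised estimator stays bounded however fast $h_n$ and $\varepsilon_n$ vanish. One might therefore expect that faster tuning removes the regularity assumption altogether. We show that it does not, and we find how much of the assumption is needed. If $\alpha>1/2$, then \eqref{donsker} holds with no tail condition, under one tuning that does not depend on the parameters. If $\alpha\le1/2$, $\lambda\Delta>\log2$ and
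\begin{equation}\label{example}
F(x)=\big(2/\log(1/x)\big)^{\alpha},\qquad 0<x\le e^{-2},
\end{equation}
then \eqref{donsker} fails for every admissible tuning, and the best rate the estimators can reach is exactly $n^{-\alpha}$. Admissible means essentially that $h_n\le\varepsilon_n^2$, as is the case in \cite{C}.

The reason is topological. Take $F$ absolutely continuous and $\gamma=0$. At a high frequency, $\varphi_n$ is close to $e^{-\lambda\Delta}$ plus a planar random walk with about $(1-e^{-\lambda\Delta})n$ steps of length $1/n$. When $\lambda\Delta>\log2$ the walk is long enough to pass behind the origin, which it does with probability roughly $e^{-\kappa n}$. Each loop around the origin shifts $\Log\varphi_n$ by $\pm2\pi i$ at all higher frequencies. We prove, under a logarithmic moment, that these shifts do not cancel and that they ruin the estimator when $\varepsilon_n\le e^{-cn}$, $c>\kappa$. They are harmless when $\varepsilon_n\ge e^{-cn}$, $c<\kappa$, even if $\log(1/h_n)$ is an arbitrary power of $n$. The mass within distance $e^{-\kappa n}$ of the origin thus cannot be resolved, and in \eqref{example} it is of order $n^{-\alpha}$. The analysis extends to lattice atoms with a finite first moment and leads to a necessary and sufficient condition for \eqref{donsker}, Theorem \ref{thm:iff}.

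Decompounding was introduced by Buchmann and Gr\"ubel \cite{BG}, in whose work $\log2$ appears as the limit of convergence of a convolution series. For positive jumps and known $\lambda$ their estimator converges at rate $n^{-1/2}$ in a weighted norm. So \eqref{example} shows a limit of the spectral estimators, not of the statistical problem. Van Es, Gugushvili and Spreij \cite{EGS} noted that the principal logarithm suffices below $\log2$, and that the distinguished logarithm of an estimate may fail to exist. The spectral density estimators of \cite{EGS,C2,DK} work at frequencies of polynomial size, far below those at which winding occurs here. To our knowledge, the conditions of \cite{C} are the weakest under which \eqref{donsker} has been proved for these estimators, and no necessary condition was known.

Cs\"org\H o and Totik \cite{CT} proved that $\varphi_n$ is uniformly consistent on $[-T_n,T_n]$ if $\log T_n=o(n)$, and that in general this range cannot be enlarged; see \cite{NeR} for weighted bounds. This is the closest precursor of our lower bound. It does not imply it, because rare large errors of $\varphi_n$ are averaged out by Fourier inversion unless they produce a net winding. The winding of a fixed exponential sum is the subject of Lagrange's mean motion problem, see Weyl \cite{We}, and Buckley and Feldheim \cite{BF} proved a central limit theorem for the winding of stationary Gaussian processes. In our setting every loop is a large deviation, and all loops are driven by the same $n$ observations. We treat them with classical tools: exponential tilting, equidistribution and the method of moments.

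Section \ref{sec:main} gives the notation, the estimators and the results. Section \ref{sec:proofs} contains the proofs, beginning with the auxiliary results on $\varphi_n$.

\section{Main results}\label{sec:main}

\subsection{Definitions and notation}

The increments $Z_k:=X_{k\Delta}-X_{(k-1)\Delta}$ have law $P$ and empirical measure $P_n$. With $\FT\mu(u):=\int e^{iux}\mu(dx)$ we have $\varphi_n=\FT P_n$ and
\[
\varphi(u)=\FT P(u)=\exp\big(\Delta(i\gamma u+\FT\nu(u)-\lambda)\big),
\]
where $\nu$ is the finite measure with distribution function $N$. As in \cite{C}, and after rescaling the lattice to $\Z$, we assume throughout that
\[
\nu=\nu_d+\nu_{ac},\qquad \nu_d=\sum_{j\in\Z\setminus\{0\}}q_j\delta_j,\qquad \nu_{ac}\text{ absolutely continuous}.
\]
Let $I_m$ denote the modified Bessel functions, put $\varphi_d:=\exp(\Delta(\FT\nu_d-\lambda))$, and define
\begin{equation}\label{kappa}
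a:=1-\varphi_d(0),\qquad b:=\min_u|\varphi_d(u)|>0,\qquad \kappa:=\sup_{s\ge0}\{bs-a\log I_0(s)\}\in(0,\infty].
\end{equation}
Thus $a$ is the mass of the absolutely continuous part of $P$. The constant $\kappa$ is finite exactly when $b<a$, and then the maximiser solves $I_1(s)/I_0(s)=b/a$. If $\nu_d=0$, then $b=1-a=e^{-\lambda\Delta}$, so $b<a$ means $\lambda\Delta>\log2$. In this case $\kappa$ is about $0.24$ for $\lambda\Delta=1$ and about $0.0026$ for $\lambda\Delta=3$.

We use a global and a local modulus of continuity,
\[
\Omega(x):=\sup_{t\in\R}\nu_{ac}([t-x,t+x]),\qquad \omega(x):=\sup_{j\in\Z}\nu_{ac}([j-x,j+x]).
\]
The distinguished logarithm is $\Log$ and the principal argument is $\Arg$. The symbol $\lesssim$ hides constants that depend neither on $n$ nor on the tuning. A statement holds w.h.p.\ if it holds on events of probability tending to one.

\subsection{Assumptions and estimators}

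The following conditions are imposed only where stated.
\begin{itemize}
\item[(M$_\alpha$)] $\Omega(x)\lesssim\log^{-\alpha}(1/x)$ for $0<x\le1/2$.
\item[(T)] $\int\log(1+|x|)\,\nu_{ac}(dx)+\sum_j|j|q_j<\infty$.
\end{itemize}

We recall the estimators of \cite{C}. Fix a symmetric kernel $K$ with $\int K=1$, $\supp\FT K\subseteq[-1,1]$ and $|K(x)|\lesssim(1+|x|)^{-2-2\varsigma}$ for some $\varsigma>0$. In particular $\FT K\in C^1$. Put $K_h:=h^{-1}K(\cdot/h)$. A tuning $\tau=(h,\varepsilon,H)$ is \emph{admissible} if
\[
0<\varepsilon\le1/4,\qquad 0<h\le\varepsilon^2,\qquad 1\le H\le\infty,
\]
and $H$, when finite, is at distance more than $\varepsilon$ from $\Z$. All tunings below are admissible, and so are those of \cite{C} for large $n$. For $j\in\Z$ let $t_\varepsilon:=j-\varepsilon$ if $t\in[j-\varepsilon,j)$ and $t_\varepsilon:=j+\varepsilon$ if $t\in[j,j+\varepsilon]$. For all other $t$ let $t_\varepsilon:=t$. Define
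\[
\hat\nu:=\Delta^{-1}\FT^{-1}[\Log(\varphi_n)\FT K_h],\qquad f_{t,\tau}(x):=\one\{\varepsilon\le|x|\le H,\ x\le t_\varepsilon\},
\]
\[
\widehat N_{n,\tau}(t):=\int f_{t,\tau}(x)\hat\nu(x)\,dx,\qquad \hat\lambda:=\widehat N_{n,\tau}(\infty),\qquad\widehat F_{n,\tau}:=\widehat N_{n,\tau}/\hat\lambda .
\]
Undefined estimators are set to zero. If $\varphi_n$ has no zeros, then $\hat\nu$ is the convolution of $K_h$ with a Schwartz function. Hence $\hat\nu\in L^1$, and $H=\infty$ makes sense.

With $f_t:=\one_{(-\infty,t]\setminus\{0\}}$, the limit $\mathbb B^N$ in \eqref{donsker} is the tight centred Gaussian process with covariance
\[
\Delta^{-2}\int\big(f_s*\FT^{-1}[1/\varphi(-\cdot)]\big)\big(f_t*\FT^{-1}[1/\varphi(-\cdot)]\big)\,dP,
\]
and $\mathbb G^F=\lambda^{-1}(\mathbb B^N-F\,\mathbb B^N(\infty))$. Their efficiency is discussed in \cite{C}.

\subsection{Lower bounds and central limit theorems}

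Put $\Xi:=\varphi_n/\varphi$. The integer
\[
W(u):=\frac1{2\pi}\big(\Im\Log\Xi(u)-\Arg\Xi(u)\big)
\]
counts the net number of spurious loops made by $\varphi_n$ up to frequency $u$. The first result explains the meaning of $\kappa$.

\begin{prop}\label{prop:first}
Assume \textup{(T)} and $b<a$. Then $n^{-1}\log\inf\{u>0:W(u)\ne0\}\to\kappa$ in probability.
\end{prop}

Our main result holds for all tunings simultaneously. It therefore also applies to an oracle that picks $\tau$ knowing both the data and $\nu$.

\begin{thm}\label{thm:lower}
Assume \textup{(T)} and $b<a$, and let $c>\kappa$.
\begin{itemize}
\item[(a)] We have $\inf_{\tau:\,\varepsilon\le e^{-cn}}\|\widehat N_{n,\tau}-N\|_\infty\to\infty$ in probability. Moreover, there is $c_F>0$ such that w.h.p.\ $\inf_{\tau:\,\varepsilon\le e^{-cn}}\|\widehat F_{n,\tau}-F\|_\infty\ge c_F$.
\item[(b)] W.h.p.,
\[
\inf_\tau\|\widehat N_{n,\tau}-N\|_\infty\ge\frac{\omega(e^{-cn})}{4}\qquad\text{and}\qquad\inf_\tau\|\widehat F_{n,\tau}-F\|_\infty\ge\frac{\omega(e^{-cn})}{4\lambda}.
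\]
\end{itemize}
\end{thm}

The constant $\kappa$ in (a) cannot be lowered, by case (ii) of the next theorem.

\begin{thm}\label{thm:upper}
Let $\tau_n$ be deterministic tunings with $\varepsilon_n\to0$, $H_n\to\infty$, $\log(1/h_n)/\log n\to\infty$ and $\log(1/h_n)=O(n^\vartheta)$ for some $\vartheta<\infty$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\limsup n^{-1}\log(1/h_n)<\kappa$;
\item[(ii)] \textup{(T)} holds and $\limsup n^{-1}\log(1/\varepsilon_n)<\kappa$;
\item[(iii)] $b>a$.
\end{itemize}
Put $B_n:=\omega(\varepsilon_n)+\Omega(\sqrt{h_n})+\nu(\{|x|>H_n\})$. Then
\[
\|\widehat N_{n,\tau_n}-N\|_\infty+\|\widehat F_{n,\tau_n}-F\|_\infty=O_{\Prb}(n^{-1/2}+B_n),
\]
and \eqref{donsker} holds if $B_n=o(n^{-1/2})$.
\end{thm}

In case (ii) the frequency window may extend far beyond the first spurious loop, and the estimators are still efficient when $B_n=o(n^{-1/2})$. This makes the global modulus almost irrelevant and leaves a condition on the local one.

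\begin{thm}\label{thm:iff}
Assume \textup{(T)}, $b<a$, and \textup{(M$_\alpha$)} for some $\alpha>0$. If
\begin{equation}\label{iff}
\omega(x)=o\big(\log^{-1/2}(1/x)\big)\qquad\text{as }x\downarrow0,
\end{equation}
then \eqref{donsker} holds for some deterministic tunings. If \eqref{iff} fails, then neither convergence in \eqref{donsker} holds for any tunings, deterministic or data-dependent.
\end{thm}

In terms of the exponents of \cite{C}, we obtain the following.

\begin{cor}\label{cor}
\textup{(a)} If \textup{(M$_\alpha$)} holds for some $\alpha>1/2$, then \eqref{donsker} holds with $\varepsilon_n=e^{-n/\log n}$, $h_n=\varepsilon_n^2$ and $H_n=\infty$. No moment condition is needed.

\textup{(b)} Let $0<\alpha\le1/2$ and $\lambda\Delta>\log2$. The compactly supported law \eqref{example} satisfies \textup{(M$_\alpha$)}, and no tunings give either convergence in \eqref{donsker}. The uniform errors of both estimators are w.h.p.\ $\gtrsim n^{-\alpha}$ for all tunings, and are $O_{\Prb}(n^{-\alpha})$ for some.

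\textup{(c)} If $\nu_d=0$ and $\lambda\Delta<\log2$, then \textup{(M$_\alpha$)} with any $\alpha>0$ gives \eqref{donsker} for suitable tunings.
\end{cor}

We do not settle the boundary cases $c=\kappa$ and $b=a$, nor whether (T) can be dropped from Theorems \ref{thm:lower} and \ref{thm:iff}.

\section{Proofs}\label{sec:proofs}

Replacing $(\gamma,\nu)$ by $(\Delta\gamma,\Delta\nu)$, we take $\Delta=1$. The drift changes neither $\Xi$ nor $|\varphi_n|$, and it adds $-\gamma\int f_{t,\tau}K_h'$ to $\widehat N_{n,\tau}(t)$. This consists of at most four boundary terms at points $|x|\ge\varepsilon$, each of size $\lesssim h^{1+2\varsigma}\varepsilon^{-2-2\varsigma}\le h^\varsigma$. It is negligible in all the arguments below, so we take $\gamma=0$. We fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\subsection{Large errors of the empirical characteristic function}

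If $a=0$, then $\|P_n-P\|_{TV}\to0$, so w.h.p.\ $|\Xi-1|\le1/2$ and $W=0$ on all of $\R$. This replaces the present section in the proof of Theorem \ref{thm:upper}. Suppose then that $a>0$, and let $aG$ be the absolutely continuous part of $P$.

Call $k$ \emph{regular} if $Z_k\notin\Z$, $|Z_k|\le n$ and the density of $G$ at $Z_k$ is at most $n$. Let $\mathcal R$ be the set of regular indices and write
\[
\varphi_n=\varphi_n^\circ+S,\qquad S(u):=\frac1n\sum_{k\in\mathcal R}e^{iuZ_k}.
\]
Let $\Prb_0$ and $\E_0$ denote probability and expectation given $\mathcal R$ and $(Z_k)_{k\notin\mathcal R}$. Under $\Prb_0$ the regular observations are independent with a common law $G_n$. This law has density at most $2n$ for large $n$, and $\|G_n-G\|_{TV}\to0$.

The empirical measure of the lattice observations converges in total variation, and only $o_{\Prb}(n)$ other observations are irregular. Under (T) we have $\E\log(1+|Z_1|)<\infty$, so $\max_{k\le n}\log(1+|Z_k|)=o_{\Prb}(n)$. We can therefore choose $\delta_n\to0$, with $\delta_n\ge n^{-1/2}$ and $\delta_n\ge\sup_{|u|\ge n}|\varphi-\varphi_d|(u)$, such that w.h.p.
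\begin{equation}\label{An}
\|\varphi_n^\circ-\varphi_d\|_\infty\le\delta_n,\qquad\big||\mathcal R|/n-a\big|\le\delta_n,\qquad\text{and, under (T),}\quad\max_k|Z_k|\le e^{\delta_nn}.
\end{equation}
This event is determined by the conditioning variables. From now on we work on it, and all conditional bounds are uniform over it.

Call $u\ge n$ \emph{critical} if $|S(u)|\ge b-4\delta_n$. Call an integer $j\ge n$ \emph{bad} if $[j,j+1]$ contains a critical point. If $u\ge n$ is not critical, then
\begin{equation}\label{noncrit}
|\varphi_n-\varphi|(u)\le|S(u)|+2\delta_n<|\varphi(u)|-\delta_n,\qquad\text{so}\qquad\Re\Xi(u)>\delta_n.
\end{equation}
Hence $W$ is constant on $[j,j+1]$ unless $j$ is bad.

\begin{lem}\label{lem:basic}
\textup{(a)} W.h.p., $\varphi_n$ has no real zero and $|\Xi-1|\le1/2$ on $[-n,n]$. In particular $W=0$ there.

\textup{(b)} Uniformly in $|u|\ge1$, $\E_0\log^2|\varphi_n(u)|\lesssim n^2$.

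\textup{(c)} Under \textup{(T)} there is a deterministic $D_n=e^{o(n)}$, $D_n\ge1$, such that $|W(u)-W(v)|\le D_n$ for all $|u-v|\le1$ whenever $\varphi_n$ has no real zero.
\end{lem}

\begin{proof}
For $k\in\mathcal R$ and $|u|\ge1$, the phase $uZ_k \bmod 2\pi$ has conditional density $\lesssim n^2$. Since $|\varphi_n|\le1$ and $\sup_{z\in\mathbb C}\int_0^{2\pi}(\log^-|z+e^{i\phi}|)^2d\phi<\infty$, integrating out one regular observation gives (b).

A sum of five independent uniform points of the unit circle has a bounded planar density, because its characteristic function $J_0(|\cdot|)^5$ is integrable. Given all but five regular observations, the probability that $|\varphi_n(u)|\le\rho$ is thus at most $C_n\rho^2$ for $|u|\ge1$. As $\varphi_n$ is Lipschitz, a union bound over a grid of mesh $\rho\downarrow0$ excludes zeros in any bounded part of $\{|u|\ge1\}$ almost surely. The rest of (a) is the uniform consistency result of \cite{CT} quoted in the introduction.

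For (c) we use Tijdeman's theorem \cite{Ti}: a nonzero sum $\sum_{l\le m}c_le^{z_lu}$ has at most $3(m-1)+4R\max|z_l|$ zeros $u$ in any disc of radius $R$. So $\Re\varphi_n$ has at most $6n+4\max|Z_k|$ zeros in a unit interval. Between consecutive zeros the argument of $\varphi_n$ moves by at most $\pi$. Now use $|\Im\Log\varphi|\le\lambda$ and \eqref{An}.
\end{proof}

Bad integers are rare. The second part of the next lemma shows that arithmetic relations between frequencies do not make them occur together too often.

\begin{lem}\label{lem:ld}
\textup{(a)} For every $\kappa'<\kappa$ and all large $n$, $\sup_{j\ge n}\Prb_0(j\text{ is bad})\le e^{-\kappa'n}$.

\textup{(b)} Let $b<a$. There is $c_0>0$ with the following property. Fix $r\ge1$ and $\eta>0$, and put $U:=e^{(\kappa+\eta)n}$. Uniformly over sets $\mathcal J$ of $r$-tuples of integers in $[n,3U]$ whose entries are at mutual distance at least $n$,
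\[
\sum_{j\in\mathcal J}\Prb_0(j_1,\dots,j_r\text{ are bad})\le e^{o(n)}\big(|\mathcal J|e^{-r\kappa n}+e^{(r\eta-c_0)n}\big).
\]
\end{lem}

\begin{proof}
Call a tuple $j$ \emph{free} if $|\langle m,j\rangle|\ge n$ for all $m\in\Z^r$ with $0<|m|_\infty\le\sqrt n$. A single integer $j\ge n$ is free. Let $j$ be free. Since $S$ is $n$-Lipschitz, the event that all $j_l$ are bad is covered by polynomially many events
\[
E=\{\Re(e^{-i\phi_l}S(u_l))\ge b-5\delta_n,\ l\le r\},\qquad u_l\in[j_l,j_l+1].
\]
Fix $s>0$ and put
\[
\Psi(x):=\prod_{l\le r}\frac{e^{s\cos(u_lx-\phi_l)}}{I_0(s)}=\sum_{m\in\Z^r}\varrho_me^{i\langle m,xu-\phi\rangle},\qquad\varrho_m:=\prod_{l\le r}\frac{I_{m_l}(s)}{I_0(s)}.
\]
The $\varrho_m$ are summable, $|\langle m,u\rangle|\ge n/2$ for $0<|m|_\infty\le\sqrt n$, and $\sup_{|v|\ge n/4}|\FT G_n(v)|\to0$ by the Riemann--Lebesgue lemma. Hence $\int\Psi\,dG_n=1+o(1)$ uniformly. Let $\Prb^\Psi$ be the law under which the regular observations are independent with law proportional to $\Psi G_n$. Bounding $\prod_{k\in\mathcal R}\Psi(Z_k)$ from below on $E$, we get for any event $E'$
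\begin{equation}\label{tilt}
\Prb_0(E\cap E')\le e^{-rn(bs-a\log I_0(s))+o(n)}\,\Prb^\Psi(E').
\end{equation}
This proves (a). For (b), let $s$ be the maximiser in \eqref{kappa}. Then \eqref{tilt} bounds the contribution of the free tuples by $e^{o(n)}|\mathcal J|e^{-r\kappa n}$.

Next let $j$ be free, let $j'\ge n$ be at distance at least $n$ from each $j_l$, and let $v\in[j',j'+1]$. Then
\[
\Big|\int e^{ivx}\Psi(x)\,G_n(dx)\Big|\le\sum_m\varrho_m\,|\FT G_n(v+\langle m,u\rangle)|.
\]
At most one $m$ with $|m|_\infty\le\sqrt n/2$ satisfies $|v+\langle m,u\rangle|<n/4$, and by separation it has $\sum_l|m_l|\ge2$. Since $I_m(s)$ is strictly decreasing in $|m|$, the right-hand side is at most $\varrho+o(1)$, where
\[
\varrho:=\max\{(I_1/I_0)^2(s),\,(I_2/I_0)(s)\}<(I_1/I_0)(s)=b/a.
\]
So the mean of $S(v)$ under $\Prb^\Psi$ has modulus at most $a\varrho+o(1)$, with $a\varrho<b$. Hoeffding's inequality and a polynomial grid give $\Prb^\Psi(j'\text{ is bad})\le e^{-c_0n}$ for large $n$, with $c_0>0$ depending only on $b-a\varrho$.

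Finally, take a tuple that is not free and a maximal free subtuple of it, of length $r'<r$. Every other entry occurs with nonzero coefficient in a relation $|\langle m,\cdot\rangle|<n$ with this subtuple. So there are at most $e^{o(n)}U^{r'}$ such tuples. By \eqref{tilt} and the previous paragraph, each is entirely bad with probability at most $e^{-r'\kappa n-c_0n+o(n)}$. Summing over $r'$ proves (b).
\end{proof}

\subsection{Fluctuations of the winding}

We now show that the loops occur and do not cancel.

\begin{prop}\label{prop:anti}
Assume \textup{(T)} and $b<a$. Let $w\not\equiv0$ be a smooth real function with compact support in $(1,2)$, and put $T:=\int w'(v)W(Uv)\,dv$ with $U=e^{(\kappa+\eta)n}$. Then
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \Prb\big(|T|\le e^{\eta n/3}\big)=0.
\]
\end{prop}

\begin{proof}
Let $\pi_p$ be the supremum of the mass that an interval of length $1/p$ can receive from a law whose first $p$ moments are within $1/p$ of the standard normal ones. By the method of moments, $\pi_p\to0$ as $p\to\infty$. We fix $p\ge2$ and show that the $\limsup$ is at most $\pi_p$ whenever $\eta$ is small enough in terms of $p$ and $\nu$. Put
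\[
M:=e^{\eta n},\qquad\ell:=\lceil M^{2p+1}\rceil,\qquad L:=\ell^2.
\]

\emph{Step 1: reduction to blocks.} Choose $u_0\in[0,2\pi)$ with $|\varphi_d(u_0)|=b$. Let $t_J:=u_0+2\pi\ell J$ and $\mathcal I:=\{J\in\Z:[t_J,t_{J+1}]\subseteq[U,2U]\}$, so that $|\mathcal I|$ is of order $U/\ell$. Split $[t_J,t_{J+1}]$ into the \emph{gap} $[t_J,t_J+2n]$ and the \emph{block} $[t_J+2n,t_{J+1}]$.

For a curve $\Gamma$ on a compact interval that avoids $0$, let $\ind\Gamma$ be the increment of $(\arg\Gamma-\Arg\Gamma)/2\pi$ between its endpoints, where $\arg$ is a continuous argument. We redefine $\ind\Gamma:=0$ if this integer exceeds $nD_n$ in modulus, or if $\Gamma$ hits $0$. Let $X_J$ be the index of $\Xi$ on the $J$th block, and put
\[
V:=\sum_{J\in\mathcal I}w_JX_J,\qquad w_J:=w(t_{J+1}/U).
\]

Replacing $W$ by $W(t_J)$ on each $[t_J,t_{J+1})$ changes $T$ by $\lesssim(\ell/U)D_n\#\{\text{bad }j\le3U\}$. By Lemma \ref{lem:ld} this has mean at most $e^{o(n)}\ell e^{-\kappa n}\to0$. The expected number of bad unit intervals that meet a gap is at most $e^{o(n)}M/\ell\to0$. The expected number of pairs of bad integers in $[n,3U]$ at distance between $n$ and $7\ell$ is at most $e^{o(n)}(M\ell e^{-\kappa n}+M^2e^{-c_0n})\to0$. So w.h.p.\ $W$ is constant on each gap, and each block meets at most $n$ bad unit intervals. Then $X_J=W(t_{J+1})-W(t_J)$ for all $J$, and summation by parts gives
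\begin{equation}\label{TV}
T=-V+o_{\Prb}(1).
\end{equation}

\emph{Step 2: a model with uniform phases.} For $k\in\mathcal R$ let $Y_k:=\lfloor LZ_k\rfloor/L$. Let $\Prb_1$ and $\E_1$ refer to $\Prb_0$ conditioned further on $(Y_k)$. For $\theta\in(\R/\Z)^{\mathcal R}$ and $s\in[2n,2\pi\ell]$ put
\[
S^\theta(s):=\frac1n\sum_{k\in\mathcal R}e^{2\pi i\theta_k+i(u_0+s)Y_k},\qquad
\Xi_J^\theta(s):=\frac{\varphi_n^\circ(t_J+s)+S^\theta(s)}{\varphi(t_J+s)},\qquad X_J^*(\theta):=\ind\Xi^\theta_J.
\]
Let $\Prb^*$ be the uniform law of $\theta$, with all conditioning variables held fixed. Chernoff's bound in polynomially many directions gives, uniformly in $s$,
\begin{equation}\label{chernoff}
\Prb^*\big(|S^\theta(s)|\ge b-o(1)\big)\le e^{-\kappa n+o(n)}.
\end{equation}
The same holds with five summands deleted. We claim that w.h.p., for all $J\in\mathcal I$,
\begin{equation}\label{model}
M^{-1/10}\ell e^{-\kappa n}\le\Prb^*(X_J^*\ne0)\le e^{o(n)}\ell e^{-\kappa n}.
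\end{equation}
The upper bound follows from the computation in \eqref{noncrit}, from \eqref{chernoff} and from a grid in $s$.

For the lower bound we first design a loop. Let $4c_1:=1-\sup_{|s|\ge1}|\FT G(s)|>0$, and let $\delta>0$ be small. Take a bounded interval $A$ with $G(A)\ge1-\delta$, and put
\[
G_A:=G(\cdot\mid A),\qquad\zeta(s):=\frac{\varphi_d(u_0)}{\varphi_d(u_0+s)}\,\FT G_A(s).
\]
By (T), $\zeta\in C^1$. Moving an endpoint of $A$ past a little mass changes the mean of $G_A$, so we may assume that $\Im\zeta'(0)\ne0$. Also $\zeta(0)=1$, and $|\zeta|\le|\FT G_A|$ is bounded away from $1$ outside any neighbourhood of $0$. Choose $\delta'\in(0,\delta)$ so that $(1+\delta')|\zeta|<1$ outside a neighbourhood of $0$ on which $\Im\zeta$ is strictly monotone. Then
\[
\Gamma:=1-(1+\delta')\zeta
\]
meets $(-\infty,0]$ only at $s=0$, where it crosses the axis at $-\delta'$. So $\Gamma$ has index $\pm1$ on $[-1,1]$, and so has every curve uniformly close to it. For small $\delta$ we also have $\Re\Gamma(s)\ge3c_1$ for $|s|\ge1$.

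There are at least $\ell/2$ points $v\in2\pi\Z$ with $[v-1,v+1]\subseteq[2n,2\pi\ell]$. For each of them define a product law $\mathbb Q_v$ of $\theta$ as follows. If $Y_k\in A$, then $e^{2\pi i\theta_k+i(u_0+v)Y_k}$ has the von Mises law with mean
\[
z_0:=-\frac{(1+\delta')\varphi_d(u_0)}{aG(A)},\qquad|z_0|=\frac ba+O(\delta)<1.
\]
The other coordinates stay uniform. The mean of $S^\theta(v+s)$ under $\mathbb Q_v$ is $z_0n^{-1}\sum_{k\in\mathcal R}\one_A(Y_k)e^{isY_k}$, which does not depend on $v$. Since $\ell/L\to0$, the $\Prb_0$-mean of this is $z_0aG(A)\FT G_A(s)+o(1)$, uniformly in $|s|\le2\pi\ell$. By periodicity of $\varphi_d$,
\[
\Xi_J^\theta(v+s)=1+S^\theta(v+s)/\varphi_d(u_0+s)+o(1)
\]
uniformly in all variables. Apply Hoeffding's inequality on a grid, first under $\Prb_0$ and then under $\mathbb Q_v$. It shows that, for $(Y_k)$ in a set of probability tending to one, with $\mathbb Q_v$-probability $1-o(1)$,
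\[
|\Xi_J^\theta(v+s)-\Gamma(s)|\le
\begin{cases}o(1),&|s|\le1,\\ 2c_1,&v+s\in[2n,2\pi\ell].\end{cases}
\]
The second bound needs $n^{-1}\log\ell$ to be small compared with $(bc_1)^2$. This restriction on $\eta$ does not involve $\delta$.

Let $E_v$ be the event that $X_J^*=\pm1$ and $\Re\Xi_J^\theta>0$ outside $(v-1,v+1)$. These events are disjoint, and we have shown that $\mathbb Q_v(E_v)\to1$ uniformly in $v$ and $J$. Each tilted coordinate has relative entropy $\sup_s\{|z_0|s-\log I_0(s)\}$, which is continuous in $|z_0|<1$. Choosing $\delta$ small in terms of $\eta$ therefore gives $\mathrm{KL}(\mathbb Q_v\|\Prb^*)\le(\kappa+\eta/20)n$ for large $n$. The entropy inequality
\[
\mathbb Q_v(E_v)\log\big(1/\Prb^*(E_v)\big)\le\mathrm{KL}(\mathbb Q_v\|\Prb^*)+\log2
\]
and a sum over $v$ prove \eqref{model}.

\emph{Step 3: stability of the index.} Partition the torus into cubes of side $1/L$. The true phase vector of block $J$ is $\theta^J:=(J\ell Z_k\bmod1)_{k\in\mathcal R}$. Let $\rho:=C/\ell$ with $C$ a large constant. The curves $\Xi_J^\theta$, for $\theta$ in one cube, are within uniform distance $\rho$ of each other. If the cube contains $\theta^J$, they are also within $\rho$ of $\Xi(t_J+\cdot)$.

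Call a cube \emph{unstable} for $J$ if one of its curves comes within $\rho$ of $0$, or has an endpoint within $\rho$ of $(-\infty,0]$. By linear homotopy, $X_J^*$ is constant on a stable cube, and $X_J$ equals this constant if $\theta^J$ lies in the cube. We claim that
\begin{equation}\label{unstable}
\Prb^*(\theta\text{ lies in a cube unstable for }J)\le e^{-\kappa n+o(n)}.
\end{equation}
Every $\theta$ in such a cube has one of the two properties with $2\rho$ in place of $\rho$. As $2\rho<\delta_n$, the endpoints are handled by \eqref{noncrit} and \eqref{chernoff}. In the other case, the numerator of $\Xi_J^\theta$, which is $e^{o(n)}$-Lipschitz by \eqref{An}, has modulus at most $3\rho$ at one of $e^{o(n)}\ell/\rho$ grid points. At a given point, this forces the sum of all but five terms of $S^\theta$ to have modulus at least $b-o(1)$. It also forces the sum of the five remaining unit vectors into a disc of radius $3n\rho$. By \eqref{chernoff} and the bounded density used in Lemma \ref{lem:basic}, this has probability at most $e^{-\kappa n+o(n)}\rho^2$. Since $\ell\rho=C$, \eqref{unstable} follows.

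\emph{Step 4: equidistribution.} Call a cell $\mathcal C=[l/L,(l+1)/L)$ \emph{heavy} if $G_n(\mathcal C)\ge L^{-2}$. With probability $1-O(n^2/L)$ all regular observations lie in heavy cells. Under $\Prb_1$ they are then independent, with laws $G_{\mathcal C}:=G_n(\cdot\mid\mathcal C)$ of density at most $2nL^2$. There are at most $L^2$ heavy cells. By Parseval's identity, the deterministic set
\[
\mathcal E:=\{j\in\Z:|\FT G_{\mathcal C}(2\pi j)|>L^{-p-2}\text{ for some heavy }\mathcal C\}
\]
has at most $2nL^{2p+8}$ elements. A tuple $\mathbf J=(J_1,\dots,J_r)$ of distinct elements of $\mathcal I$, $r\le p$, is called \emph{resonant} if $\ell\langle m,\mathbf J\rangle\in\mathcal E$ for some $m\in\Z^r$ with $0<|m|_\infty\le L^{p+2}$. There are at most $\ell^{C_p}|\mathcal I|^{r-1}$ resonant tuples, where $C_p$ depends only on $p$.

The Erd\H os--Tur\'an--Koksma inequality \cite[Theorem 1.21]{DT} extends by approximation to any probability measure $\mu$ on $(\R/\Z)^r$. It states that for every box $\mathcal B$ and integer $R\ge1$,
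\[
|\mu(\mathcal B)-\mathrm{vol}(\mathcal B)|\le C_r\Big(\frac1R+\sum_{0<|m|_\infty\le R}\frac{|\hat\mu(m)|}{\prod_l\max(1,|m_l|)}\Big).
\]
For $\mathbf J$ not resonant, apply it with $R=L^{p+2}$ to the $\Prb_1$-law of $(\theta_k^{J_1},\dots,\theta_k^{J_r})$. Each box of side $1/L$ has probability $L^{-r}(1+O(1/L))$. By independence over $k$, the joint law of the cubes containing $\theta^{J_1},\dots,\theta^{J_r}$ is uniform up to a factor $1+O(n/L)$. Hence, for integers $d_l\ge1$ with $\sum d_l\le p$,
\begin{equation}\label{factor}
\Big|\E_1\prod_{l\le r}X_{J_l}^{d_l}-\prod_{l\le r}\E^*(X_{J_l}^*)^{d_l}\Big|\le e^{o(n)}\,\frac{(\ell e^{-\kappa n})^r}{\ell}.
\end{equation}
To see this, note that all indices are bounded by $e^{o(n)}$. A tuple of cubes contributes to either term only if each cube is unstable or has nonzero index. By \eqref{model} and \eqref{unstable}, the tuples containing an unstable cube contribute at most the right-hand side. On the others the integrands agree, and the probabilities agree up to the factor $1+O(n/L)$.

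For resonant tuples we bound both terms separately. If all $X_{J_l}\ne0$, then each of the blocks contains a critical point. This yields bad integers at mutual distance at least $n$. By Lemma \ref{lem:ld}(b), for small $\eta$,
\[
\sum_{\mathbf J\text{ resonant}}\E_0\prod_l|X_{J_l}|^{d_l}\le e^{o(n)}\big(\ell^{C_p+1}M^{r-1}e^{-\kappa n}+M^re^{-c_0n}\big)\le\ell^{-2}.
\]
By Markov's inequality, the same sum with $\E_1$ is w.h.p.\ at most $1/\ell$. So is the corresponding sum for the model, by \eqref{model}.

\emph{Step 5: moments.} Let $V^*:=\sum_Jw_JX_J^*$, with an independent uniform phase vector for each $J$. Expand the powers of $V$ and $V^*$, and use $|\mathcal I|\ell e^{-\kappa n}\le M$. Step 4 shows that w.h.p.
\[
|\E_1V^d-\E^*(V^*)^d|\le e^{o(n)}M^p/\ell,\qquad d\le p.
\]
Let $m_*$ and $\sigma^2$ be the mean and variance of $V^*$. An integer variable $X$ has variance at least $\Prb(X=0)\Prb(X\ne0)$, so \eqref{model} gives
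\[
|m_*|\le e^{o(n)}M,\qquad\sigma^2\gtrsim M^{9/10}.
\]
The first $p$ moments of $V-m_*$ and $V^*-m_*$ thus differ by at most $e^{o(n)}M^{2p}/\ell\to0$. The summands of $V^*$ are independent and bounded by $e^{o(n)}=o(\sigma)$, so the moments of $(V^*-m_*)/\sigma$ tend to the standard normal ones. Since $M^{1/3}=o(\sigma)$, we get $\Prb_1(|V|\le2M^{1/3})\le\pi_p$ w.h.p. Together with \eqref{TV}, this completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:first} and Theorem \ref{thm:lower}}

By Lemmas \ref{lem:basic}(a) and \ref{lem:ld}(a), for each $\kappa'<\kappa$, w.h.p.\ $W=0$ on $[0,e^{\kappa'n}]$. If $T\ne0$, then $W$ is nonzero somewhere in $[U,2U]$. So Proposition \ref{prop:first} follows from Proposition \ref{prop:anti}.

For Theorem \ref{thm:lower} we recover $T$ from the estimator. Put $\varepsilon':=e^{-cn}$ and let $\eta<(c-\kappa)/2$. Fix an integer $d$ with $d(c-\kappa)/2>c$. Let $w$ be the $d$th derivative of a nonzero smooth function with compact support in $(1,2)$. Then
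\[
\Theta(x):=\int w'(v)\sin(vx)\,dv
\]
is an odd Schwartz function whose derivatives up to order $d$ vanish at $0$. The following estimates hold w.h.p., simultaneously for all tunings with $\varepsilon\le\varepsilon'$.

Lemmas \ref{lem:basic} and \ref{lem:ld}(a) and Markov's inequality give $|W|\le e^{2\eta n}$ on $[0,2U]$. Moreover $\Im\Log\varphi_n=2\pi W+O(1)$, and $|\FT K(hUv)-1|\lesssim e^{-2cn}U=o(e^{-2\eta n})$ for $v\in[1,2]$. Hence
\begin{equation}\label{test}
\int\Theta(Ux)\hat\nu(x)\,dx=\int w'(v)\,\Im\Log\varphi_n(Uv)\,\FT K(hUv)\,dv=2\pi T+O(1).
\end{equation}
We now localise the test function, writing
\[
\Theta(Ux)=g_n(x)+\Theta(Ux)\chi(x/\varepsilon')+\Theta(Ux)(1-\chi(8x)).
\]
An odd Schwartz function $f$ sees only $\Im\Log\varphi_n$, so Lemma \ref{lem:basic}(c) gives
\[
\Big|\int f\hat\nu\Big|\lesssim D_n\int|\FT f(u)|(1+|u|)\,du.
\]
The function $y\mapsto\Theta(U\varepsilon'y)\chi(y)$ has $C^3$ norm $\lesssim(U\varepsilon')^d$. So the second piece contributes $\lesssim D_n(U\varepsilon')^d/\varepsilon'\to0$. The third piece and its first three derivatives have $L^1$ norms $\lesssim1/U$, so it contributes $\lesssim D_n/U\to0$.

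The remaining function $g_n$ is supported in $\{\varepsilon'\le|x|\le1/4\}$, where $\widehat N_{n,\tau}'=\hat\nu$, and $\|g_n'\|_1\lesssim1$. Integration by parts and \eqref{test} give
\begin{equation}\label{blow}
|T|\lesssim1+\|\widehat N_{n,\tau}\|_\infty.
\end{equation}
Since $T$ does not depend on $\tau$, Proposition \ref{prop:anti} proves the first claim of (a).

For the second claim choose $x_0$ such that $\nu_{ac}$ charges both $(-x_0,x_0)$ and its complement. If $H<x_0$, then $\widehat F_{n,\tau}$ is constant on $(-\infty,-x_0]$ and on $[x_0,\infty)$, so its error is bounded below by a positive constant. Let $H\ge x_0$. Fix a smooth even $g$ with compact support in $(-x_0,x_0)\setminus\Z$ and $\int g\,dF>0$. An even function sees only $\log|\varphi_n|$. By Lemma \ref{lem:basic}(a) and (b), for large $n$,
\[
\Big|\hat\lambda\int g'\widehat F_{n,\tau}\Big|\le\Big|\int g\hat\nu\Big|\lesssim\int|\FT g(u)|\,\big|\log|\varphi_n(u)|\big|\,du=O_{\Prb}(n),
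\]
uniformly in $\tau$. Suppose that $\|\widehat F_{n,\tau}-F\|_\infty<c_F$ with $c_F$ small. Then $\hat\lambda\neq0$ and $|\int g'\widehat F_{n,\tau}|\ge\frac12\int g\,dF$, whence $\|\widehat N_{n,\tau}\|_\infty\le2|\hat\lambda|=O_{\Prb}(n)$. By \eqref{blow} and Proposition \ref{prop:anti}, w.h.p.\ no such $\tau$ exists.

For (b), by (a) we need only consider $\varepsilon>e^{-cn}$. Both estimators are constant on each of the intervals $[j-\varepsilon,j)$ and $[j,j+\varepsilon]$, $j\in\Z$. On one of these, $N$ has oscillation at least $\omega(\varepsilon)/2$ and $F$ has oscillation at least $\omega(\varepsilon)/(2\lambda)$. The uniform error is at least half the oscillation. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We split the error into bias, linear term and remainder, as in \cite{NiR,C}. The difference lies in the remainder, for which we cannot use uniform closeness of $\varphi_n$ to $\varphi$. We drop the index $n$ from the tuning. Let $Q:=e^\lambda\sum_{l\ge0}(-\nu)^{*l}/l!$, so that $\FT Q=1/\varphi$. Put
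\[
\sigma_n:=Q*(P_n-P),\qquad\xi:=\FT\sigma_n=\Xi-1.
\]

\emph{Bias.} Let $\mu$ be a finite positive measure with no atoms outside $\Z$. Define $\omega_\mu$ and $\Omega_\mu$ from its continuous part. Then
\begin{equation}\label{smooth}
\sup_t\int|f_{t,\tau}*K_h-f_t|\,d\mu\lesssim\mu(\{|x|>H\})+\omega_\mu(\varepsilon)+\Omega_\mu(\sqrt h)+\mu(\R)\sqrt h.
\end{equation}
Indeed, $f_{t,\tau}$ differs from $f_t$ only on $\{|x|>H\}$ and on at most two sets $\{0<|x-j|\le\varepsilon\}$. It is the indicator of at most two intervals, whose endpoints are at distance at least $\varepsilon\ge\sqrt h$ from $\Z$. The open $\sqrt h$-neighbourhoods of these endpoints carry no atoms. Outside them, $|f_{t,\tau}*K_h-f_{t,\tau}|\le\int_{|y|\ge h^{-1/2}}|K|\lesssim\sqrt h$.

Since $\Log\varphi=\FT(\nu-\lambda\delta_0)$, \eqref{smooth} with $\mu=\nu+\lambda\delta_0$ shows that $\Log\varphi$ contributes $N(t)+O(B_n)+o(n^{-1/2})$ to $\widehat N_{n,\tau}(t)$, uniformly in $t$.

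\emph{Linear term.} Any class $\mathcal V$ of functions with uniformly bounded supremum and total variation is $P$-Donsker \cite[Example 19.11]{vdV}. By asymptotic equicontinuity, for every $r_n\to0$,
\begin{equation}\label{equi}
\sup\{|(P_n-P)g|:g\in\mathcal V,\ P|g|\le r_n\}=o_{\Prb}(n^{-1/2}).
\end{equation}
The contribution of $\xi$ is $\int f_{t,\tau}*K_h\,d\sigma_n$. For bounded $f$ we have $\int f\,d\sigma_n=(P_n-P)\tilde f$, where $\tilde f(x):=\int f(x+y)Q(dy)$. The map $f\mapsto\tilde f$ preserves classes of the above type, and $P|\tilde f|\le\int|f|\,d(P*|Q|)$. The atoms of $P*|Q|$ lie in $\Z$. So by \eqref{smooth} and \eqref{equi}, the contribution is $(P_n-P)\tilde f_t+o_{\Prb}(n^{-1/2})$, uniformly in $t\le\infty$. As $P\tilde f_t=f_t(0)=0$, the process $\sqrt n(P_n-P)\tilde f_t$ converges to $\mathbb B^N$.

\emph{Remainder.} Fix an integer $d>\max(2\vartheta+3,2)$. Let $p_d(z):=\sum_{1\le l<d}(-1)^{l-1}z^l/l$ and $R:=\log\Xi-p_d(\xi)$, with the principal logarithm. Then
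\begin{equation}\label{split}
\Log\Xi-\xi=\big(p_d(\xi)-\xi+\chi R\big)+(1-\chi)R+2\pi iW.
\end{equation}
We show that each of the three terms contributes $o_{\Prb}(n^{-1/2})$, uniformly in $t$ and in finite $H$. The case $H=\infty$ follows by passing to the limit.

For the first term, write $\chi(\cdot/2)=\FT\psi$. Then $\E\|\psi*(P_n-P)\|_1\to0$ by dominated convergence, so w.h.p.\ $\|\psi*\sigma_n\|_1\le1/2$. On this event
\[
\chi R=\xi^2\chi\sum_{l\ge d}\frac{(-1)^{l-1}}{l}\big(\FT[\psi*\sigma_n]\big)^{l-2}.
\]
Hence the first term of \eqref{split} is the Fourier transform of $(P_n-P)^{*2}*\mu_n$, for a measure $\mu_n$ with $\|\mu_n\|_{TV}\lesssim1$. Its contribution is $\lesssim\sup_I|(P_n-P)^{*2}(I)|$, where $I$ ranges over intervals. The functions $x\mapsto(P_n-P)(I-x)$ have variation at most $4$, and they tend to zero uniformly by the Glivenko--Cantelli theorem. So the supremum is $o_{\Prb}(n^{-1/2})$ by \eqref{equi}.

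For the second term we use $|R|\lesssim|\xi|^d\big(1+\big|\log|\varphi_n|\big|\big)$ and $\E|\xi(u)|^{2d}\lesssim n^{-d}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:basic}(b), the expectation of $|R(u)|$ on the event \eqref{An} is $\lesssim n^{1-d/2}$ for $|u|\ge1$. Since $|\FT f_{t,\tau}(u)|\le4/|u|$, the contribution is
\[
\lesssim\int_{1\le|u|\le1/h}\frac{|R(u)|}{|u|}\,du=O_{\Prb}(n^{\vartheta+1-d/2})=o_{\Prb}(n^{-1/2}).
\]

It remains to treat $W$. In case (i), Lemma \ref{lem:ld}(a) shows that w.h.p.\ there is no bad $j\le1/h$. In case (iii), $|S|\le a+\delta_n$ shows that there is no bad integer at all for large $n$. In both cases $W\FT K_h=0$ w.h.p.

In case (ii), $\FT f_{t,\tau}(-u)$ is a sum of at most four terms $\pm e^{-iux}/(iu)$ with $|x|\ge\varepsilon$. The function $\FT K(hu)/u$ has variation $\lesssim1/v$ on $[v,\infty)$. Integration by parts therefore gives
\[
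\Big|\int_v^\infty\FT f_{t,\tau}(-u)\FT K(hu)\,du\Big|\lesssim\frac1{\varepsilon v}.
\]
For $u>0$ write $W(u)=\sum_{j\text{ bad}}[W(u\wedge(j+1))-W(u\wedge j)]$. The $j$th summand is bounded by $D_n$, vanishes for $u\le j$, and is constant for $u\ge j+1$. Negative frequencies are handled in the same way. So the contribution of $W$ is
\[
\lesssim\frac{D_n}{\varepsilon}\sum_{j\le1/h,\ j\text{ bad}}\frac1j=O_{\Prb}\big(D_n\varepsilon^{-1}e^{-\kappa'n}n^\vartheta\big)
\]
for every $\kappa'<\kappa$. This is exponentially small once $\kappa'>\limsup n^{-1}\log(1/\varepsilon_n)$.

This proves the claims for $\widehat N_{n,\tau_n}$, uniformly in $t\le\infty$. Those for $\widehat F_{n,\tau_n}$ follow from Slutsky's lemma and the identity $\widehat F-F=\hat\lambda^{-1}\big(\widehat N-N-F(\hat\lambda-\lambda)\big)$. \qed

\subsection{Proof of Theorem \ref{thm:iff} and Corollary \ref{cor}}

Suppose \eqref{iff} holds. Take $\varepsilon_n=e^{-\kappa n/2}$, $H_n=\infty$ and $h_n=\exp(-n^\vartheta)$ with $\vartheta>\max\{1,1/(2\alpha)\}$. Then $B_n=o(n^{-1/2})$, and Theorem \ref{thm:upper}(ii) gives \eqref{donsker}.

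Conversely, suppose that the first convergence in \eqref{donsker} holds for some tunings, and fix $c>\kappa$. By Theorem \ref{thm:lower}(a), w.h.p.\ $\varepsilon_n>e^{-cn}$. For $z\in\ell^\infty(\R)$ and $0<x<1/2$, let $\osc_x(z)$ be the supremum of the oscillations of $z$ over the intervals $[j-x,j)$ and $[j,j+x]$, $j\in\Z$. This functional is continuous on $\ell^\infty(\R)$. As in the proof of Theorem \ref{thm:lower}(b), for each fixed $x$, w.h.p.
\[
\osc_x\big(\sqrt n(\widehat N_{n,\tau_n}-N)\big)\ge\sqrt n\,\omega(e^{-cn})/2.
\]
On the other hand, $\E(\mathbb B^N(t)-\mathbb B^N(s))^2\lesssim(P*|Q|)((s,t])$, and $P*|Q|$ has no atoms outside $\Z$. A tight Gaussian process has paths that are uniformly continuous for its covariance semimetric. So $\osc_x(\mathbb B^N)\to0$ almost surely as $x\downarrow0$. The portmanteau theorem now forces $\sqrt n\,\omega(e^{-cn})\to0$, which is \eqref{iff} because $\omega$ is monotone. The same argument applies to $\widehat F_{n,\tau_n}$ and $\mathbb G^F$. This proves Theorem \ref{thm:iff}.

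In Corollary \ref{cor}(a) we have $B_n\lesssim(\log n/n)^\alpha=o(n^{-1/2})$, and Theorem \ref{thm:upper}(i) applies. In (b) the density of \eqref{example} is decreasing on its support, so $\Omega(x)=\lambda F(2x)$ and $\omega(x)=\lambda F(x)$ for small $x$. Thus (M$_\alpha$) and (T) hold, $b<a$, and \eqref{iff} fails. The negative claims follow from Theorems \ref{thm:iff} and \ref{thm:lower}(b). The rate $n^{-\alpha}$ is attained by Theorem \ref{thm:upper}(i) with $\varepsilon_n=e^{-\kappa n/4}$, $h_n=\varepsilon_n^2$ and $H_n=\infty$. Part (c) is Theorem \ref{thm:upper}(iii) with $\varepsilon_n=\exp(-n^{1/\alpha})$, $h_n=\varepsilon_n^2$ and $H_n=\infty$. \qed

\end{document}
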